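\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\bar}{\overline}
\newcommand{\ubar}{\underline}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Closed-Form CBF Safety Filters for Constrained Integrator Chains:\\ Multiple Inputs, Unmatched Disturbances, and Limits of Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a chain of $n$ integrators with a bounded input, a constraint on every state variable, and an unknown bounded disturbance entering every integrator. Fisher and Annaswamy constructed an analytical safety filter that is feasible on its whole safe set in the undisturbed, single-input case with box constraints. We construct such a filter for any number of inputs and any polyhedral position constraint with nonempty interior, assuming that the other constraint sets contain a neighborhood of zero. Its gains are explicit, and it is feasible whenever the disturbance bounds satisfy one linear inequality. For one input and any box, symmetric or not, we prove a converse: if some causal controller withstands disturbances of size $D_k$ in the $k$th integrator, then the filter withstands disturbances of size $D_k/(21\cdot 19^k)$, whatever the order $n$ and the bounds. We also prove the conjecture of Fisher and Annaswamy that their square-root filter can be tuned for several inputs.
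\end{abstract}

\section{Introduction}

A control barrier function (CBF) \cite{ames} turns a constraint on the state into a constraint on the input. A safety filter then enforces the latter while changing a nominal command as little as possible. The guarantee lasts only as long as the filter has a solution. It can be lost because the actuator saturates, because two state constraints ask for opposite actions, or because a disturbance enters where the input cannot cancel it.

One remedy is to compute a controlled invariant set by convex optimization, or to represent it implicitly \cite{korda,anevlavis}. Another is to write down barrier functions directly. Exponential and high-order CBFs \cite{nguyen,xiao} do so for any relative degree, and they have been adapted to input limits \cite{agrawal}, to disturbances \cite{kim}, and to both \cite{breeden-robust}. Compatibility of several barriers is studied in \cite{breeden-comp,cohen}. For linear plants, \cite{mousavi} certifies feasibility by linear programming and selects the last gain of each barrier once the other gains are fixed. In \cite{yoon}, feasibility of a CBF-based governor is characterized exactly, and it is restored when necessary by relaxing the input limits.

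For a single-input integrator chain with box constraints, feasibility can be guaranteed in advance. This was done in \cite{doeser} for $n\le4$. Fisher and Annaswamy \cite[Theorem 2]{FA} did it for every $n$, using $2n$ constraints built from nested square roots and a tuning algorithm. Their theorem is our starting point. It concerns an undisturbed plant, it does not compare the filter with the best possible controller, and its multi-input version is left open as \cite[Conjecture 1]{FA}.

This paper addresses these three points. It contributes:
\begin{enumerate}
\item an analytical filter for multi-input chains with a polyhedral position constraint, bounds on all derivatives, and disturbances in all integrators, which is feasible on its whole safe set under one explicit condition on the disturbance bounds (Theorem \ref{thm:filter});
\item a proof that, for one input and any box, no causal controller tolerates more than $21\cdot19^k$ times as much disturbance in the $k$th integrator (Theorem \ref{thm:converse} and Corollary \ref{cor:optimal}); and
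\item a proof of \cite[Conjecture 1]{FA}, extended to polyhedral constraints on every derivative and to sufficiently small disturbances (Theorem \ref{thm:sqrt}).
\end{enumerate}
There is also a gain in the undisturbed setting of \cite{FA}. When all bounds are $\pm1$, the tuning in \cite{FA} allows a speed of at most $2^{6-n}$. Our safe set contains the centered constant-velocity state of speed $1/(2n)$, which is optimal up to an absolute constant.

Several ingredients are borrowed. The barriers in Theorem \ref{thm:filter} are exponential CBFs \cite{nguyen,xiao} with margins, and the idea of sharing gains between the constraints on different derivatives is from \cite{FA}. The feasibility proof uses triangular coordinates like those of Teel \cite{teel}. Time constants equal to ratios of consecutive bounds appear in trajectory generation \cite{biagiotti} and in the construction of cutoff functions \cite[Section 1.3]{hormander}. The converse adapts the Poisson integral argument behind the Denjoy--Carleman theorem \cite[Chapter 19]{rudin} and the sensitivity limits of linear feedback \cite{freudenberg}; an averaging step makes it apply to nonlinear controllers and asymmetric bounds. The recursion in Theorem \ref{thm:sqrt} is that of \cite{FA}, with disturbance margins added.

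Section \ref{sec:prelim} fixes definitions, and Section \ref{sec:problems} poses a synthesis problem and a converse problem. They are treated in Sections \ref{sec:synthesis} and \ref{sec:converse}. Section \ref{sec:sqrt} concerns the square-root filter, Section \ref{sec:example} works through an example, and Section \ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Fix a polyhedral norm on $\bbR^m$, written as $\|v\|=\max_{r\in\calR}r^\top v$ with $\calR=-\calR$ finite. The maximum norm is one choice, and for $m=1$ we take $\calR=\{\pm1\}$. The dual norm is $\|\cdot\|_*$, so that $\|r\|_*\le1$ for $r\in\calR$.

We use Hoffman's theorem \cite{hoffman} in the following form. For every finite family of vectors $r_f$ there is a constant $H\ge1$ with this property: if a system $r_f^\top v\ge b_f$ indexed by any subfamily is solvable, and $w$ violates each of its inequalities by at most $\varepsilon\ge0$, then it has a solution $v$ with $\|v-w\|\le H\varepsilon$. We call $H$ a \emph{Hoffman constant} of the family. It does not depend on the $b_f$. For $m=1$ and $r_f=\pm1$ we take $H=1$.

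\subsection{Definitions}

Consider a plant
\begin{equation}\label{eq:general}
\dot x=Ax+Bu+d,\qquad u\in\calU,\quad d\in\mathcal D,
\end{equation}
where $\calU$ is compact and convex and $\mathcal D$ is compact. A disturbance is \emph{admissible} if it is measurable with values in $\mathcal D$. Our filters have the form
\begin{equation}\label{eq:filter}
u(t)=\argmin_{u\in\calU}\|u-u_{nom}(t)\|_2^2\quad\text{s.t.}\quad b_\ell^\top u+c_\ell(x(t))\ge0,\quad \ell=1,\dots,N,
\end{equation}
with constant $b_\ell$ and continuous $c_\ell$. For $m=1$, this clips $u_{nom}$ to an explicit interval.

Let $\bar S$ be defined by finitely many inequalities $h(x)\ge0$, where each $h$ is smooth near $\bar S$. The next two definitions are \cite[Definitions 6 and 7]{FA}, adapted to disturbances.

\begin{definition}
The filter \eqref{eq:filter} is a \emph{safety filter} for $\bar S$ if each defining function $h$ has a class-$\mathcal K_\infty$ function $\alpha$ such that $\dot h\ge-\alpha(h)$ for all $x\in\bar S$, all feasible $u$, and all $d\in\mathcal D$.
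\end{definition}

\begin{definition}
A safety filter for $\bar S$ is \emph{implementable} if it has a feasible input at every $x\in\bar S$. It is \emph{strictly implementable} if this input can be taken in the interior of $\calU$.
\end{definition}

We compare our filters with the following class of controllers.

\begin{definition}
For a fixed initial state, a \emph{causal policy} assigns a measurable $\calU$-valued input to each admissible disturbance, in such a way that disturbances which agree on $[0,t)$ receive inputs which agree almost everywhere on $[0,t)$.
\end{definition}

Such a policy may be nonlinear, may have memory, and may measure the current disturbance.

\subsection{A Technical Lemma}

\begin{lemma}\label{lem:existence}
Let $\bar S$ be closed and convex. Suppose that its defining functions are all affine, or that they are concave and all positive at some common point. If \eqref{eq:filter} is a strictly implementable safety filter for $\bar S$, then for every $x(0)\in\bar S$, measurable $u_{nom}$, and admissible $d$, the closed loop has an absolutely continuous solution on $[0,\infty)$ that stays in $\bar S$.
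\end{lemma}
\begin{proof}
See Appendix \ref{app:existence}.
\end{proof}

\section{Problem Statements}\label{sec:problems}

The plant is
\begin{equation}\label{eq:plant}
\dot x_j=x_{j+1}+d_j,\qquad \|d_j\|\le D_j,\qquad j=1,\dots,n,
\end{equation}
where $x_j\in\bbR^m$ and $x_{n+1}:=u$. The constraints are
\begin{equation}\label{eq:constraints}
x\in S:=X_1\times\dots\times X_n,\qquad u\in X_{n+1}:=\calU.
\end{equation}
The position set is a polyhedron, possibly unbounded:
\[
X_1=\{y: r^\top y+s\ge0\ \ \forall (r,s)\in\calF_1\},\qquad \|r\|_*=1.
\]
Let $H$ be a Hoffman constant of its normals, and let $\operatorname{clr}(y)=\min_{(r,s)\in\calF_1}(r^\top y+s)$ be the \emph{clearance} of $y$.

We assume that $X_1$ contains a ball of radius $M_1$, and that for $j\ge2$ the set $X_j$ contains the ball of radius $M_j$ about zero. Here $M_1,M_{n+1}\in(0,\infty)$ and $M_2,\dots,M_n\in(0,\infty]$. The value $\infty$ stands for an unconstrained derivative.

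The \emph{box case} is $m=1$ and $X_j=[\ubar x_j,\bar x_j]$, with $\ubar x_1<\bar x_1$ and $\ubar x_j<0<\bar x_j$ for $j\ge2$. There we always take
\[
H=1,\qquad M_1=(\bar x_1-\ubar x_1)/2,\qquad M_j=\min\{-\ubar x_j,\bar x_j\}\quad(j\ge2).
\]
The box case with $D_1=\dots=D_n=0$ is the setting of \cite[Theorem 2]{FA}.

\begin{problem}[Synthesis]\label{plm:synthesis}
Give formulas for a nonempty set $\bar S\subset S$ and an implementable safety filter for it.
\end{problem}

\begin{problem}[Converse]\label{plm:converse}
Call $(D_1,\dots,D_n)$ \emph{tolerable} if, from some initial state, some causal policy maintains \eqref{eq:constraints} for all $t\ge0$ and all admissible disturbances. Bound the tolerable vectors.
\end{problem}

\section{Solution to Problem \ref{plm:synthesis}}\label{sec:synthesis}

\subsection{Parameter Selection}

For $j=1,\dots,n+1$, let
\begin{equation}\label{eq:mu}
\mu_j=\min\Big\{M_j,\ \min_{1\le a<j<b\le n+1}M_a^{\frac{b-j}{b-a}}M_b^{\frac{j-a}{b-a}}\Big\}.
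\end{equation}
The graph of $\log\mu_j$ is the lower convex hull of the points $(j,\log M_j)$ with $M_j<\infty$. Thus each $\mu_j$ is positive and finite, $\mu_j\le M_j$, and $\mu_1=M_1$. The time constants
\begin{equation}\label{eq:tau}
\tau_j=2\mu_j/\mu_{j+1},\qquad j=1,\dots,n,
\end{equation}
are nonincreasing in $j$. Define coefficients $p_{ik}$, for $0\le k\le i\le n$, by
\begin{equation}\label{eq:p}
\prod_{l=n+1-i}^{n}(1+\tau_l\zeta)=\sum_{k=0}^{i}p_{ik}\zeta^k.
\end{equation}
Then $p_k:=p_{nk}$ is the $k$th elementary symmetric function of $\tau_1,\dots,\tau_n$. The total disturbance margin is
\begin{equation}\label{eq:beta}
\beta=\sum_{k=1}^np_kD_k.
\end{equation}

\subsection{Main Result}

For $2\le j\le n$, let $\calF_j=\{(r,\mu_j):r\in\calR\}$. These half-spaces describe the bound $\|x_j\|\le\mu_j$. For $1\le j\le n$ and $f=(r,s)\in\calF_j$, define
\begin{equation}\label{eq:h}
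h_{fi}=r^\top x_j+s+\sum_{k=1}^{i}p_{ik}\big(r^\top x_{j+k}-D_{j+k-1}\big),\qquad i=0,\dots,n-j+1.
\end{equation}
We regard the families $\calF_j$ as disjoint, so that $f$ determines $j$. Only the last function in \eqref{eq:h} involves $u$. The others define the safe set
\begin{equation}\label{eq:Sbar}
\bar S=\{x:h_{fi}(x)\ge0\ \ \forall j,\ f\in\calF_j,\ 0\le i\le n-j\},
\end{equation}
and the inequalities with $i=0$ show that $\bar S\subset S$. The constraints of the filter are
\begin{equation}\label{eq:affine}
h_{f(n-j+1)}(x,u)\ge0\qquad\forall j,\ f\in\calF_j.
\end{equation}
In the box case there are $N=2n$ of them, as in \cite{FA}.

\begin{theorem}\label{thm:filter}
Consider Problem \ref{plm:synthesis} with any $n,m\ge1$, and suppose that
\begin{equation}\label{eq:condition}
H\sum_{k=1}^np_kD_k\le M_1.
\end{equation}
Then \eqref{eq:filter} with the constraints \eqref{eq:affine} is a strictly implementable safety filter for the set \eqref{eq:Sbar}. This set contains every state with
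\begin{equation}\label{eq:content}
\beta+\sum_{k=1}^{n-1}p_k\|x_{k+1}\|\le\min\{M_1,\operatorname{clr}(x_1)\}.
\end{equation}
In particular, it is nonempty and contains every rest state $(y,0,\dots,0)$ with $\operatorname{clr}(y)\ge\beta$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:filter}.
\end{proof}

\begin{corollary}\label{cor:safe}
Under \eqref{eq:condition}, for every $x(0)\in\bar S$, measurable $u_{nom}$, and admissible disturbance, the closed loop has a solution on $[0,\infty)$, and every solution satisfies \eqref{eq:constraints}.
\end{corollary}
\begin{proof}
Lemma \ref{lem:existence} gives existence. Inequality \eqref{eq:cascade} in Appendix \ref{app:filter} holds at every state. It shows that $e^{t/\tau_{n-i}}h_{fi}$ is nondecreasing whenever $h_{f(i+1)}\ge0$. Downward induction on $i$, starting from \eqref{eq:affine}, keeps every solution in $\bar S$.
\end{proof}

\begin{remark}
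Without disturbances, \eqref{eq:condition} always holds, and $\bar S$ contains all rest states in $S$, including those on the walls. The margin $\delta>0$ and the tuning algorithm of \cite{FA} are then not needed.
\end{remark}

\subsection{Intuition: The Reaction Time of the Chain}

If a signal of amplitude $\mu_j$ drives a first-order lag with time constant $\tau_j$, the derivative of the output has amplitude at most $2\mu_j/\tau_j=\mu_{j+1}$. A cascade of the $n$ lags \eqref{eq:tau} therefore turns a position command into a motion that respects every derivative bound. The proof of Theorem \ref{thm:filter} finds one command for this cascade that satisfies all the barriers at once.

The cascade has mean delay $p_1=\tau_1+\dots+\tau_n$. During this delay a velocity disturbance moves the plant by $p_1D_1$, which is the first term of $\beta$. The sum $\sum_j\mu_j/\mu_{j+1}$ also appears in the Denjoy--Carleman theorem, where it governs whether a function with bounded derivatives can depart from zero. This suggests that no controller can react much faster, as we now prove.

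\section{Solution to Problem \ref{plm:converse}}\label{sec:converse}

Call $\Lambda>0$ a \emph{shape factor} if there is an $r$ with $\|r\|_*=1$ such that:
\begin{enumerate}
\item the set $\{r^\top y:y\in X_1\}$ lies in an interval of length $2\Lambda M_1$; and
\item for each $j\ge2$ with $M_j<\infty$, one of the two functions $\pm r^\top y$ is at most $\Lambda M_j$ on $X_j$.
\end{enumerate}
The second condition is one-sided. Hence $\Lambda=1$ is a shape factor in the box case, however asymmetric the box.

\begin{theorem}\label{thm:converse}
Let $p_k$ be given by \eqref{eq:mu}--\eqref{eq:p}.
\begin{enumerate}
\item[(a)] If $\Lambda$ is a shape factor and $(D_1,\dots,D_n)$ is tolerable, then
\[
p_kD_k\le21\,\Lambda\,(3\pi)^kM_1,\qquad k=1,\dots,n.
\]
\item[(b)] Consider the undisturbed box case with $\ubar x_j=-\bar x_j$ for all $j$. Let $1\le k<n$, and take an initial state with $x_{k+1}=V$ and all other components zero. If some input maintains \eqref{eq:constraints} for all $t\ge0$, then $p_k|V|\le42\,(3\pi)^kM_1$.
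\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

\begin{corollary}\label{cor:optimal}
In the box case, for every $n$ and all bounds:
\begin{enumerate}
\item[(a)] If $(D_k)$ is tolerable, then Theorem \ref{thm:filter} applies to the disturbance bounds $D_k/(21\cdot19^k)$.
\item[(b)] If $(D_k)$ is tolerable for the slower plant in which each $X_j$ is replaced by $210^{1-j}X_j$, then Theorem \ref{thm:filter} applies to the original plant with the same $D_k$.
\end{enumerate}
For several inputs and a shape factor $\Lambda$, part (a) holds with $21\Lambda H$ in place of $21$.
\end{corollary}
\begin{proof}
For (a), insert Theorem \ref{thm:converse}(a) into \eqref{eq:condition} and use $3\pi/19<1/2$. For (b), slowing the plant leaves $M_1$ unchanged and multiplies $p_k$ by $210^k$. Hence $\beta\le21M_1\sum_{k\ge1}(3\pi/210)^k<M_1$.
\end{proof}

Part (b) says that the disturbance tolerance of the filter is optimal up to a universal change of time scale. Theorem \ref{thm:converse}(b) gives a similar conclusion for the undisturbed safe set along each derivative axis, because the state considered there lies in $\bar S$ whenever $p_k|V|\le M_1$. The tuning of \cite{FA} does not have this property.

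\begin{proposition}\label{prop:compare}
Consider the undisturbed box case with $n\ge3$ and $X_j=[-1,1]$ for all $j$. For every choice of design constants, the safe set of \cite[Theorem 2]{FA} lies in $\{|x_2|\le2^{6-n}\}$. The set \eqref{eq:Sbar} contains $(0,V,0,\dots,0)$ for $|V|\le1/(2n)$, and no input keeps this state safe if $|V|>200/n$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:compare}.
\end{proof}

\begin{remark}
The constants are not optimized. The factor $21\cdot19^k$ is independent of $n$ for a fixed integrator, but it is exponential in $n$ when $k$ is proportional to $n$. We do not claim that \eqref{eq:Sbar} approximates the maximal invariant set in every direction, or that it contains the safe set of \cite{FA}.
\end{remark}

\section{Extension of the Square-Root Filter to Multiple Inputs}\label{sec:sqrt}

The filter above replaces each derivative constraint by a norm bound. The filter of \cite{FA} works with the given constraints themselves. We show that it too can be tuned for any number of inputs.

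\subsection{Solution Setup}

In this section $X_1,\dots,X_n$ are all polyhedra, and $X_j=\bbR^m$ is allowed for $j\ge2$. Write each inequality $f$ of $X_j$ as $r^\top x_j+s\ge0$ with $\|r\|_*=1$. Let $G$ be a Hoffman constant of all these normals together.

Given $\gamma_i,\epsilon_i>0$, start from $g_{fj}=r^\top x_j+s$ and $\kappa_{fj}=\Delta_{fj}=0$, and define
\begin{subequations}\label{eq:g}
\begin{align}
g_{f(i+1)}&=r^\top x_{i+1}+\gamma_i\sqrt{g_{fi}}-\epsilon_i-\kappa_{fi}-D_i, && j\le i\le n,\\
\kappa_{f(i+1)}&=\frac{\gamma_i^2}{2},\qquad
\Delta_{f(i+1)}=\frac{\gamma_i}{2\sqrt{g_{fi}}}\big(g_{f(i+1)}+\Delta_{fi}+\epsilon_i\big), && j\le i<n.
\end{align}
\end{subequations}
The safe set and the constraints of the filter are
\begin{equation}\label{eq:sqrtfilter}
\bar S_{\rm sq}=\{x:g_{fi}\ge\epsilon_i^2/\gamma_i^2\ \ \forall f,\ j\le i\le n\},\qquad g_{f(n+1)}+\Delta_{fn}\ge0\ \ \forall f.
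\end{equation}
There is one filter constraint for each state inequality. When all $D_i=0$, these are the formulas of \cite[Sections 5 and 6]{FA}, up to indexing.

\subsection{Implementability}

Let $\rho_1=\delta\in(0,M_1]$ and $\gamma_0=0$. We seek positive $\gamma_i,\epsilon_i,\rho_{i+1}$ such that, with $a_i:=\gamma_{i-1}^2/2+D_i+\rho_{i+1}$,
\begin{equation}\label{eq:tuning}
\gamma_i\sqrt{\frac{\rho_i}{1+G}}\ge a_i+\epsilon_i,\qquad Ga_i+\rho_{i+1}\le M_{i+1},\qquad i=1,\dots,n.
\end{equation}
An explicit choice is $q=8(1+G)$ and
\begin{equation}\label{eq:explicit}
\begin{gathered}
0<\lambda\le\min_{1\le i\le n}\Big(\frac{M_{i+1}}{(3G+1)\,\delta\,q^{i(i-1)/2}}\Big)^{1/i},\\
\rho_{i+1}=\delta\lambda^iq^{i(i-1)/2}\ \ (0\le i\le n+1),\qquad \gamma_i=\sqrt{2\rho_{i+2}},\quad 0<\epsilon_i\le\rho_{i+1}\ \ (1\le i\le n).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:sqrt}
Let $X_1,\dots,X_n$ be polyhedra satisfying the assumptions of Section \ref{sec:problems}, and suppose that \eqref{eq:tuning} holds. Then \eqref{eq:sqrtfilter} defines a strictly implementable safety filter, and $\bar S_{\rm sq}\subset S$ contains in its interior every rest state of clearance at least $\delta$. From every state of $\bar S_{\rm sq}$, the closed loop has a solution on $[0,\infty)$, and no solution leaves $\bar S_{\rm sq}$.

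The parameters \eqref{eq:explicit} satisfy \eqref{eq:tuning} whenever $D_i\le\rho_{i+1}$ for all $i$, and in particular when there is no disturbance.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sqrt}.
\end{proof}

\begin{corollary}
Conjecture 1 of \cite{FA} is true. For any $n,m\ge1$, any position polyhedron with nonempty interior, and any input bound $\|u\|_2\le\bar u$ with $\bar u>0$, the undisturbed square-root filter can be tuned to be implementable. Its safe set can be made to contain all rest states in any prescribed compact subset of the interior of the polyhedron.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:sqrt} with the maximum norm, $M_{n+1}=\bar u/\sqrt m$, $X_2=\dots=X_n=\bbR^m$, and $\delta$ small. The normals in \cite{FA} need not be normalized. For an inequality whose normal has dual norm $\nu>0$, use the parameters $\sqrt\nu\,\gamma_i$ and $\nu\epsilon_i$. This multiplies all its inequalities in \eqref{eq:sqrtfilter} by $\nu$.
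\end{proof}

\begin{remark}
In the box case with $D_1=\dots=D_{n-1}=0$, Theorem \ref{thm:sqrt} covers every $D_n<M_{n+1}$. Indeed, take $G=1$ and $\lambda$ so small that $3\rho_{n+1}+D_n\le M_{n+1}$, and then increase $\gamma_n$. No $D_n>M_{n+1}$ is tolerable, since a constant disturbance then overpowers the input. So the square-root filter reaches the exact threshold for matched disturbances.
\end{remark}

\section{Example: One Axis of a Quadrotor}\label{sec:example}

One horizontal axis of a quadrotor linearized at hover is a chain with $n=4$. In SI units, bound its position, velocity, acceleration, jerk, and input symmetrically by $(M_1,\dots,M_5)=(4,2,4,16,160)$. This sequence is log-convex, so $\mu_j=M_j$ and $(\tau_1,\dots,\tau_4)=(4,1,0.5,0.2)$. Condition \eqref{eq:condition} becomes
\[
5.7D_1+7.6D_2+3.3D_3+0.4D_4\le4,
\]
and the filter clips the nominal input using eight affine functions of the state. Without disturbances, the cruise state $(x_1,2,0,0)$ belongs to $\bar S$ exactly when $-4\le x_1\le0.6$. The safe set thus permits full speed up to $3.4$ m from the wall.

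\section{Conclusions and Future Work}\label{sec:conclusion}

We have given a closed-form safety filter for disturbed multi-input integrator chains, with a single linear condition for feasibility. For one input and box constraints, this condition is necessary for any causal controller up to a universal change of time scale. We have also shown that the square-root filter of \cite{FA} can always be tuned for an undisturbed multi-input chain in a polyhedron with nonempty interior.

Two quantitative questions remain. One is whether an equally simple filter can avoid the geometric dependence on $k$ in Corollary \ref{cor:optimal}(a). The other is whether the factors $\Lambda$ and $H$ can be removed for several inputs, perhaps by letting the time constants depend on direction.

\appendix

\section{Proof of Lemma \ref{lem:existence}}\label{app:existence}

For $x\in\bar S$, let $K(x)$ be the set of feasible inputs. It is nonempty, compact, and convex, and $K$ has a closed graph. We check that $K$ is lower semicontinuous on $\bar S$. By strict implementability and convexity, $K(x)\cap\operatorname{int}\calU$ is dense in $K(x)$. Let $u$ belong to this subset, and let $x'\to x$ in $\bar S$. The system $b_\ell^\top u'+c_\ell(x')\ge0$ is solvable, and its violation at $u$ tends to zero. Hoffman's theorem gives solutions $u'\to u$, and these eventually lie in $\calU$. By Berge's maximum theorem, the unique minimizer in \eqref{eq:filter} is therefore continuous in $(x,u_{nom})\in\bar S\times\bbR^m$.

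Let $\phi(t,x)$ be the closed-loop vector field for $x\in\bar S$, and let $\Pi$ be the Euclidean projection onto $\bar S$. The field $\phi(t,\Pi x)$ is measurable in $t$, continuous in $x$, and of linear growth. Carath\'eodory's theorem gives a solution of $\dot x=\phi(t,\Pi x)$ on $[0,\infty)$.

Under either hypothesis on the defining functions, the Karush--Kuhn--Tucker conditions express $x-\Pi x$ as a nonnegative combination of the vectors $-\nabla h(\Pi x)$ with $h(\Pi x)=0$. For these $h$, the safety filter property gives $\nabla h(\Pi x)^\top\phi(t,\Pi x)\ge0$. Hence
\[
\frac{d}{dt}\frac12\|x-\Pi x\|_2^2=(x-\Pi x)^\top\phi(t,\Pi x)\le0
\]
almost everywhere. So the solution stays in $\bar S$ and solves the original closed loop. \hfill$\Box$

\section{Proof of Theorem \ref{thm:filter}}\label{app:filter}

Set $p_{ik}=0$ for $k<0$ and for $k>i$. By \eqref{eq:p},
\begin{equation}\label{eq:pascal}
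p_{(i+1)k}=p_{ik}+\tau_{n-i}\,p_{i(k-1)}.
\end{equation}
If $k\le i\le n-j+1$, then $p_{ik}$ involves only $\tau_j,\dots,\tau_n$, so each monomial of $\tau_1\cdots\tau_{j-1}p_{ik}$ occurs in $p_{j+k-1}$. Since $\tau_1\cdots\tau_{j-1}=2^{j-1}M_1/\mu_j$, this gives
\begin{equation}\label{eq:dominate}
p_{ik}\le\frac{2^{1-j}\mu_j}{M_1}\,p_{j+k-1},\qquad 0\le k\le i\le n-j+1.
\end{equation}
Also $\beta\le H\beta\le M_1$ by \eqref{eq:condition}.

\subsubsection*{Step 1: The Barrier Inequalities}

Let $f=(r,s)\in\calF_j$ and $0\le i\le n-j$. Since $\|r\|_*\le1$, equations \eqref{eq:plant}, \eqref{eq:h}, and \eqref{eq:pascal} give, at every state,
\begin{equation}\label{eq:cascade}
\dot h_{fi}\ge\sum_{k=0}^ip_{ik}\big(r^\top x_{j+k+1}-D_{j+k}\big)=\frac{h_{f(i+1)}-h_{fi}}{\tau_{n-i}}.
\end{equation}
For $x\in\bar S$ and feasible $u$ we have $h_{f(i+1)}\ge0$. Hence $\dot h_{fi}\ge-h_{fi}/\tau_{n-i}$, and the filter is a safety filter.

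\subsubsection*{Step 2: Implementability}

Fix $x\in\bar S$. For $1\le j\le n$, define
\[
w_j=\sum_{k=0}^{n-j}p_{(n-j)k}\,x_{j+k},\qquad
v_j=\sum_{k=0}^{n-j+1}p_{(n-j+1)k}\,x_{j+k},\qquad
\beta_j=\sum_{k=1}^{n-j+1}p_{(n-j+1)k}\,D_{j+k-1},
\]
and put $v_{n+1}=u$. The vectors $w_j$ do not depend on $u$. By \eqref{eq:pascal},
\begin{equation}\label{eq:v}
v_j=w_j+\tau_jv_{j+1}.
\end{equation}
We may therefore choose $v_1$ freely and recover $v_2,\dots,v_{n+1}=u$ from \eqref{eq:v}. The constraints \eqref{eq:affine} read
\begin{equation}\label{eq:vconstraints}
r^\top v_j+s\ge\beta_j\qquad\forall j,\ (r,s)\in\calF_j.
\end{equation}
Here $\beta_1=\beta$, and \eqref{eq:dominate} gives $\beta_j\le2^{1-j}\mu_j$. The inequalities $h_{f(n-j)}\ge0$ imply that $w_1\in X_1$ and that $\|w_j\|\le\mu_j$ for $j\ge2$.

For $j=1$, the system \eqref{eq:vconstraints} is solved by the center of a ball of radius $M_1$ in $X_1$, and $w_1$ violates it by at most $\beta$. By Hoffman's theorem it has a solution $v_1$ with $\|v_1-w_1\|\le H\beta\le M_1$. For this choice we claim that
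\begin{equation}\label{eq:induction}
\|v_j\|\le(1-2^{1-j})\mu_j,\qquad j=2,\dots,n+1.
\end{equation}
First, $\|v_2\|\le M_1/\tau_1=\mu_2/2$. Next, if \eqref{eq:induction} holds for some $j\le n$, then
\[
\|v_{j+1}\|\le\frac{\|v_j\|+\|w_j\|}{\tau_j}\le\frac{(2-2^{1-j})\mu_j}{\tau_j}=(1-2^{-j})\mu_{j+1}.
\]
This proves the claim. For $2\le j\le n$ and $r\in\calR$, it follows that $r^\top v_j+\mu_j\ge2^{1-j}\mu_j\ge\beta_j$. So all of \eqref{eq:vconstraints} holds. Finally, $\|u\|<\mu_{n+1}\le M_{n+1}$, so $u\in\operatorname{int}\calU$.

\subsubsection*{Step 3: States Contained in $\bar S$}

Let $\nu$ be the left side of \eqref{eq:content}, and let $i\le n-j$. For $f\in\calF_1$, inequality \eqref{eq:dominate} gives $h_{fi}\ge\operatorname{clr}(x_1)-\nu\ge0$. For $f\in\calF_j$ with $j\ge2$, it gives
\[
h_{fi}\ge\mu_j-\sum_{k=0}^ip_{ik}\|x_{j+k}\|-\sum_{k=1}^ip_{ik}D_{j+k-1}\ge\mu_j-\frac{2^{1-j}\mu_j}{M_1}\,\nu\ge0.
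\]
Thus $x\in\bar S$. Some point has clearance at least $M_1\ge\beta$, so $\bar S$ is nonempty. \hfill$\Box$

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Both parts follow from a bound on the response to a single pulse.

\begin{lemma}\label{lem:pulse}
Let $1\le k\le n$ and $V,\Gamma>0$. Suppose that for every $L>0$ there are real functions $y_1,\dots,y_{n+1}$ on $[0,\infty)$, the first $n$ locally absolutely continuous and the last locally integrable, such that
\begin{subequations}
\begin{gather}
y_j(0)=0,\qquad \dot y_j=\begin{cases}y_{j+1}+V\mathbf 1_{[0,L)},&j=k,\\ y_{j+1},&j\ne k,\end{cases}\qquad 1\le j\le n,\label{eq:pulse}\\
\int_{qL}^{(q+1)L}|y_j|\,dt\le\Gamma LM_j,\qquad 1\le j\le n+1,\quad q=0,1,2,\dots.\label{eq:blocks}
\end{gather}
\end{subequations}
Then $p_kV\le21\,\Gamma(3\pi)^kM_1$.
\end{lemma}

\begin{proof}
Dividing by $\Gamma$, we may assume that $\Gamma=1$. Put $W=3V/(8\log2)$. The function
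\[
\Theta(\omega)=\min_{1\le j\le k}M_j\,\omega^{k+1-j}
\]
increases continuously from $0$ to $\infty$. Choose $\sigma>0$ with $\Theta(2\sigma)=3W/8$, and take $L=(\log2)/\sigma$.

Since $M_{n+1}<\infty$, the functions $y_1,\dots,y_n$ grow at most polynomially. Hence
\[
Y_j(\zeta)=\frac1L\int_0^\infty y_j(t)e^{-\zeta t}\,dt,\qquad \psi(\zeta)=\frac VL\int_0^Le^{-\zeta t}\,dt
\]
are analytic for $\re\zeta>0$. Summing \eqref{eq:blocks} over $q$ gives $|Y_j(\zeta)|\le M_j/(1-e^{-L\re\zeta})$. With our choice of $L$,
\begin{equation}\label{eq:values}
|Y_j(2\sigma)|\le\tfrac43M_j,\qquad \psi(2\sigma)=W,\qquad
|Y_j(\zeta)|\le2M_j\ \text{ and }\ |\psi(\zeta)|\le\tfrac43W\ \text{ for }\re\zeta\ge\sigma.
\end{equation}
Write $F=Y_{k+1}$. Transforming \eqref{eq:pulse} yields
\begin{equation}\label{eq:laplace}
\zeta^{k+1-j}Y_j=\begin{cases}F+\psi,&j\le k,\\ F,&j>k.\end{cases}
\end{equation}
At $\zeta=2\sigma$ this gives $|F(2\sigma)+W|\le\frac43\Theta(2\sigma)=W/2$, so
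\begin{equation}\label{eq:lower}
|F(2\sigma)|\ge W/2.
\end{equation}

Now let $\zeta=\sigma+\mathrm i\omega$ with $\omega\ne0$, and put $R=|\zeta+\sigma|$. Then $R\ge|\zeta|\ge|\omega|$ and $R\ge2\sigma$. For $j\le k$ we have $\frac43W=\frac{32}{9}\Theta(2\sigma)\le\frac{32}{9}M_jR^{k+1-j}$. By \eqref{eq:values} and \eqref{eq:laplace},
\[
|F(\zeta)|\le\tfrac43W+2M_j|\zeta|^{k+1-j}\le\tfrac{50}{9}M_jR^{k+1-j}\le\tfrac{50}{9}R^kM_j|\omega|^{1-j}.
\]
For $j>k$ the same final bound holds, because $|F(\zeta)|\le2M_j|\zeta|^k|\zeta|^{1-j}$.

A linear function has the same minimum on a finite set as on its convex hull. Therefore
\[
\min_jM_j|\omega|^{1-j}=\min_j\mu_j|\omega|^{1-j}=M_1\min_j\prod_{l<j}\frac{2}{\tau_l|\omega|}=M_1\prod_{l=1}^n\min\Big\{1,\frac{2}{\tau_l|\omega|}\Big\},
\]
where the last equality uses that the $\tau_l$ are nonincreasing. So $\widetilde F(\zeta)=F(\zeta)/(\zeta+\sigma)^k$ satisfies
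\begin{equation}\label{eq:line}
\log|\widetilde F(\sigma+\mathrm i\omega)|\le\log\frac{50M_1}{9}-\sum_{l=1}^n\log^+\frac{\tau_l|\omega|}{2}.
\end{equation}

By \eqref{eq:laplace} with $j=n+1$, the function $\widetilde F$ is bounded on $\re\zeta\ge\sigma$. For a function bounded and analytic on this closed half-plane, the Poisson inequality \cite[Chapter II]{garnett} states that
\begin{equation}\label{eq:poisson}
\log|\widetilde F(2\sigma)|\le\frac1\pi\int_{\bbR}\frac{\log|\widetilde F(\sigma+\mathrm i\sigma t)|}{1+t^2}\,dt.
\end{equation}
To evaluate the right side, let $I(a)=\frac1\pi\int_{\bbR}\frac{\log^+(a|t|)}{1+t^2}\,dt$ for $a>0$. Then $I(0^+)=0$ and
\[
I'(a)=\frac{2\arctan a}{\pi a}\ge\frac{2}{\pi+2a}.
\]
With $\theta=\arctan a$, the last inequality says that $1/\theta-\cot\theta\le2/\pi$. This holds because the left side increases on $(0,\pi/2]$. Hence $I(a)\ge\log(1+2a/\pi)$.

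Combining \eqref{eq:lower}, \eqref{eq:line}, and \eqref{eq:poisson}, we obtain
\[
\frac{W}{2(3\sigma)^k}\le\frac{50M_1}{9}\prod_{l=1}^n\Big(1+\frac{\tau_l\sigma}{\pi}\Big)^{-1}\le\frac{50M_1}{9}\cdot\frac{\pi^k}{p_k\sigma^k}.
\]
Thus $p_kV\le\frac{800\log2}{27}(3\pi)^kM_1<21\,(3\pi)^kM_1$.
\end{proof}

\subsubsection*{Part (a): Averaging over Sign Sequences}

Fix $k$ with $D_k>0$, together with an initial state and a causal policy that maintain \eqref{eq:constraints}. Take $r$ from the definition of $\Lambda$, and choose $e$ with $\|e\|=1$ and $r^\top e=1$. After translating the position, we may assume that $|r^\top y|\le\Lambda M_1$ on $X_1$.

Fix $L>0$ and an integer $P\ge1$. For each $\xi=(\xi_0,\dots,\xi_{P-1})\in\{\pm1\}^P$, let $d_k=\xi_\ell D_ke$ on $[\ell L,(\ell+1)L)$ and $d_k=0$ on $[PL,\infty)$. Set all other disturbances to zero. Let $\eta_j=r^\top x_j$ along the resulting trajectory, for $1\le j\le n+1$, and let $\bbE$ denote the average over the $2^P$ sign sequences. Define
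\[
y_j(t)=\frac1P\sum_{\ell=0}^{P-1}\bbE\big[\xi_\ell\,\eta_j(\ell L+t)\big].
\]
By causality, the state at time $\ell L$ depends only on $\xi_0,\dots,\xi_{\ell-1}$. Hence $y_j(0)=0$ for $j\le n$. Moreover, $\bbE[\xi_\ell\,r^\top d_k(\ell L+t)]=D_k\mathbf 1_{[0,L)}(t)$. So \eqref{eq:pulse} holds with $V=D_k$.

It remains to check \eqref{eq:blocks}. Clearly $|y_1|\le\Lambda M_1$. The disturbance has average zero, so the functions $\bbE\eta_j$ solve the undisturbed chain. Both $\bbE\eta_1$ and its $n$th derivative $\bbE\eta_{n+1}$ are bounded independently of $P$, the latter because $\calU$ is compact. By Taylor's formula, the Taylor polynomial of degree $n-1$ of $\bbE\eta_1$ at $t$ is uniformly bounded on $[t,t+1]$, and hence so are its coefficients. Thus $|\bbE\eta_j(t)|\le C$ for $j\le n$, with $C$ independent of $t$ and $P$.

Let $j\ge2$ with $M_j<\infty$, and choose a sign $\varsigma$ such that $\Lambda M_j+\varsigma r^\top y\ge0$ on $X_j$. Since $\bbE\xi_\ell=0$,
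\[
\big|\bbE[\xi_\ell\eta_j]\big|=\big|\bbE[\xi_\ell(\Lambda M_j+\varsigma\eta_j)]\big|\le\Lambda M_j+\varsigma\,\bbE\eta_j.
\]
Because $\bbE\eta_j$ is the derivative of $\bbE\eta_{j-1}$, it follows that
\[
\int_{qL}^{(q+1)L}|y_j|\,dt\le\Lambda LM_j+\frac{\varsigma}{P}\int_{qL}^{(q+P)L}\bbE\eta_j\,dt\le\Lambda LM_j+\frac{2C}{P}.
\]
Given $\Gamma>\Lambda$ and $L>0$, a large enough $P$ therefore gives \eqref{eq:blocks}. Apply Lemma \ref{lem:pulse} and let $\Gamma\downarrow\Lambda$.

\subsubsection*{Part (b): Subtracting a Delayed Trajectory}

By symmetry we may assume that $V>0$. Given a safe trajectory and $L>0$, put
\[
y_j(t)=x_j(t)-x_j(\max\{t-L,0\})\quad(j\le n),\qquad
y_{n+1}(t)=\begin{cases}u(t),&t<L,\\ u(t)-u(t-L),&t\ge L.\end{cases}
\]
For $t<L$ and $j<n$ we have $\dot y_j=y_{j+1}+x_{j+1}(0)$. In all other cases $\dot y_j=y_{j+1}$. So \eqref{eq:pulse} holds. Since $|y_j|\le2M_j$ for every $j$, Lemma \ref{lem:pulse} applies with $\Gamma=2$. \hfill$\Box$

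\section{Proof of Proposition \ref{prop:compare}}\label{app:compare}

For the unit box, $\tau_j=2$ and $p_1=2n$. The last two assertions follow from \eqref{eq:content} and Theorem \ref{thm:converse}(b), since $63\pi<200$.

For the first assertion, the tuning inequalities (24b), (24c), and (24g) of \cite{FA} imply, for the design constants $\alpha_i>0$ of that paper,
\[
\gamma_2\ge2^{-1/4}(1+\alpha_2)\gamma_1^{3/2},\qquad
\gamma_i\ge\frac{(1+\alpha_i)\gamma_{i-1}^2}{\gamma_{i-2}\sqrt{\alpha_{i-1}}}\quad(i\ge3),\qquad
\gamma_{n-1}\le\sqrt2.
\]
Let $\theta_i=\gamma_i/((1+\alpha_i)\gamma_{i-1})$. Then $\theta_2\ge2^{-1/4}\gamma_1^{1/2}$, and $1+\alpha\ge2\sqrt\alpha$ gives $\theta_i\ge2\theta_{i-1}$. Hence
\[
\sqrt2\ge\gamma_{n-1}\ge\gamma_1\prod_{i=2}^{n-1}\theta_i\ge\gamma_1^{n/2}\,2^{-(n-2)/4}\,2^{(n-2)(n-3)/2}.
\]
It follows that $\gamma_1\le2^{1/2-(n-2)(n-3)/n}\le2^{11/2-n}$. On the safe set of \cite{FA}, the second barriers for the two position bounds give $-\gamma_1\sqrt{1+x_1}\le x_2\le\gamma_1\sqrt{1-x_1}$. Therefore $|x_2|\le\sqrt2\,\gamma_1\le2^{6-n}$. \hfill$\Box$

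\section{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}

With one input, feasibility can be checked on pairs of constraints, as in \cite{FA}. The following lemma replaces those comparisons. It shows that a common margin survives when all the slacks are replaced by their square roots.

\begin{lemma}\label{lem:root}
Let finitely many vectors $r_f$ with $\|r_f\|_*=1$ have Hoffman constant $G$. Let $\rho,\gamma,\epsilon,a>0$ satisfy $\gamma\sqrt{\rho/(1+G)}\ge a+\epsilon$, and let $g_f\ge\epsilon^2/\gamma^2$. If some $z$ satisfies $g_f+r_f^\top z\ge\rho$ for all $f$, then some $v$ satisfies
\[
\|v\|\le Ga,\qquad r_f^\top v+\gamma\sqrt{g_f}-\epsilon\ge a\quad\forall f.
\]
\end{lemma}
\begin{proof}
The point $0$ violates the system for $z$ by at most $\rho$, so we may take $\|z\|\le G\rho$. The number $\rho-r_f^\top z$ is then at most $g_f$ and at most $(1+G)\rho$. It is therefore at most their geometric mean:
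\[
\rho-r_f^\top z\le\sqrt{(1+G)\rho}\,\sqrt{g_f}.
\]
So $v_0=\gamma z/\sqrt{(1+G)\rho}$ satisfies $r_f^\top v_0+\gamma\sqrt{g_f}\ge\gamma\sqrt{\rho/(1+G)}\ge a+\epsilon$, and the linear system for $v$ is solvable. Since $\gamma\sqrt{g_f}\ge\epsilon$, the point $0$ violates that system by at most $a$. Hoffman's theorem gives a solution with $\|v\|\le Ga$.
\end{proof}

Write $r_f,s_f$ for the data of an inequality $f$. If $f$ belongs to $X_j$ with $j\ge2$, then $s_f\ge M_j$, because $X_j$ contains the ball of radius $M_j$ about zero.

\subsubsection*{Step 1: The Barrier Inequalities}

This step follows the calculation in \cite[Appendix C]{FA}. Let $O\supset\bar S_{\rm sq}$ be the open set on which all $g_{fi}$ with $i\le n$ are defined and positive. On $O$ we have $\Delta_{fi}\ge0$, and we claim that
\begin{equation}\label{eq:gdot}
\dot g_{fi}\ge r_f^\top x_{i+1}-D_i-\kappa_{fi}+\Delta_{fi}=g_{f(i+1)}+\Delta_{fi}+\epsilon_i-\gamma_i\sqrt{g_{fi}}.
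\end{equation}
For $i=j$ this follows from \eqref{eq:plant}. If it holds for some $i<n$, then
\[
\dot g_{f(i+1)}=r_f^\top(x_{i+2}+d_{i+1})+\frac{\gamma_i}{2\sqrt{g_{fi}}}\,\dot g_{fi}\ge r_f^\top x_{i+2}-D_{i+1}+\Delta_{f(i+1)}-\frac{\gamma_i^2}{2},
\]
which is the claim for $i+1$. For every feasible input it follows that
\begin{equation}\label{eq:gbarrier}
\dot g_{fi}\ge\epsilon_i-\gamma_i\sqrt{g_{fi}}\quad\text{on }O.
\end{equation}
On $\bar S_{\rm sq}$, the function $h=g_{fi}-\epsilon_i^2/\gamma_i^2$ therefore satisfies $\dot h\ge-\gamma_i\sqrt h$. So \eqref{eq:sqrtfilter} defines a safety filter.

\subsubsection*{Step 2: Implementability}

Fix $x\in\bar S_{\rm sq}$. We show by induction on $i\le n$ that some $z$ satisfies
\begin{equation}\label{eq:room}
g_{fi}(x)+r_f^\top z\ge\rho_i\quad\text{for all inequalities $f$ of }X_1,\dots,X_i.
\end{equation}
For $i=1$, take $z=y-x_1$, where $\operatorname{clr}(y)\ge\delta$.

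Assume \eqref{eq:room}. By \eqref{eq:tuning} and Lemma \ref{lem:root}, there is a $v$ with $\|v\|\le Ga_i\le M_{i+1}-\rho_{i+1}$ such that, for the same inequalities $f$,
\begin{equation}\label{eq:next}
r_f^\top v+\gamma_i\sqrt{g_{fi}}-\epsilon_i-\kappa_{fi}-D_i\ge a_i-\kappa_{fi}-D_i\ge\rho_{i+1}.
\end{equation}
If $i<n$, each inequality $f$ of $X_{i+1}$ also satisfies $r_f^\top v+s_f\ge M_{i+1}-\|v\|\ge\rho_{i+1}$. Hence $z=v-x_{i+1}$ satisfies \eqref{eq:room} for $i+1$.

At $i=n$, take $u=v$. Then \eqref{eq:next} says that $g_{f(n+1)}>0$ for all $f$. Since $\Delta_{fn}\ge0$ and $\|u\|<M_{n+1}$, the filter is strictly implementable.

\subsubsection*{Step 3: Rest States and Closed-Loop Solutions}

Consider a rest state of clearance at least $\delta$. Each inequality $f$ of $X_j$ has $g_{fj}\ge\rho_j$ there; for $j\ge2$ this follows from $s_f\ge M_j\ge\rho_j$. If $g_{fi}\ge\rho_i$ and $i<n$, then \eqref{eq:tuning} gives $g_{f(i+1)}\ge a_i-\kappa_{fi}-D_i\ge\rho_{i+1}$. Also $\rho_i>\epsilon_i^2/\gamma_i^2$ by \eqref{eq:tuning}. So all the inequalities defining $\bar S_{\rm sq}$ are strict at this state.

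The square root is continuous, concave, and increasing. By induction on $i$, the functions $g_{fi}$ are concave and $\bar S_{\rm sq}$ is closed and convex. It lies in $S$ because $g_{fj}>0$ on it. Lemma \ref{lem:existence} now gives a solution on $[0,\infty)$.

By \eqref{eq:gbarrier}, as long as any solution is in $O$, the function $g_{fi}$ increases whenever it is below $\epsilon_i^2/\gamma_i^2$. A solution starting in $\bar S_{\rm sq}$ therefore stays there until it leaves $O$. Since $\bar S_{\rm sq}$ is a closed subset of the open set $O$, it never leaves.

\subsubsection*{Step 4: The Explicit Parameters}

Under \eqref{eq:explicit} we have $\gamma_{i-1}^2/2\le\rho_{i+1}$, so $a_i\le3\rho_{i+1}$ when $D_i\le\rho_{i+1}$. Moreover, $\rho_i\rho_{i+2}=q\rho_{i+1}^2$. Hence
\[
\gamma_i\sqrt{\frac{\rho_i}{1+G}}=\rho_{i+1}\sqrt{\frac{2q}{1+G}}=4\rho_{i+1}\ge a_i+\epsilon_i.
\]
The choice of $\lambda$ gives $Ga_i+\rho_{i+1}\le(3G+1)\rho_{i+1}\le M_{i+1}$. This proves \eqref{eq:tuning}. \hfill$\Box$

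\end{document}
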